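# Solving Linear Bit-Vector Literals using Invertibility Conditions: A Correction with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niemetz, Preiner, Reynolds, Barrett and Tinelli construct, for every bit-vector literal ℓ[x] with a single occurrence of x, a Hilbert choice expression r. Their main theorem states that ℓ[r] is equivalent to ∃x. ℓ[x]. We show that this cannot be proved at full strength: it is false, and it stays false for every fixed choice operator that respects substitution. We give a short proof of an exact replacement. When choice terms range over all their admissible values, the values of r are either precisely the solutions of ℓ or all bit-vectors of its width, and an explicit criterion decides which. This identifies the literals for which the equivalence holds under all choices. We also show that, with widths written in unary, no polynomial-time procedure reduces all universally quantified literals of this kind to quantifier-free constraints, unless NP = coNP.

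## 1 Introduction

Verification tools often produce quantified bit-vector formulas, and solvers for Satisfiability Modulo Theories (SMT) usually treat them by instantiation. One symbolic instance can do the work of exponentially many concrete ones. Niemetz et al. [1] obtain such instances from *invertibility conditions*, which state when a constraint with one operator is solvable. Their procedure solve applies these conditions operator by operator to a literal in which x occurs once. Their guarantee that one instance suffices rests on the following statement.

> **Theorem 3 of [1].** For every ε-valid literal ℓ[x] linear in x, the term r = solve(x, ℓ) is ε-valid, its free variables are among those of ℓ other than x, and the formula
>
> ℓ[r] ⇔ ∃x. ℓ[x]  (★)
>
> is valid in the theory of bit-vectors.

The last claim is false. For example, take the literal (x | 1) & 2 ≈ 2 of width 2, whose solutions are 2 and 3. The procedure first chooses some y with y & 2 ≈ 2, and may choose y = 2. It then turns to x | 1 ≈ 2. This has no solution, so any value may be returned. The value 0 does not solve the original literal.

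No proof of the theorem as stated can therefore exist, simple or otherwise. This paper proves the part that is true and makes the following *contributions*.

- We determine the possible values of r for every ε-valid linear literal, where each choice term may take any admissible value (Theorem 2). The proof is one recurrence on sets and uses no lemma of [1].
- We deduce that (★) always holds for *some* values of the choice terms, and we characterize when it holds for *all* of them (Corollary 3).
- We show that no choice operator that respects substitution makes (★) valid for all linear literals (Theorem 4).
- We characterize the linear literals on which instantiation with solve alone terminates (Theorem 5). With widths in unary, we rule out a polynomial-time repair unless NP = coNP (Theorem 6).

The error affects neither the invertibility conditions nor the soundness of the solver of [1].

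*Related work.* We refer to the arXiv version of [1] and have not compared it with the journal version [2]. We know of no earlier correction. The width-independent proofs in [3, 4] concern the conditions for single operators, not their composition.

Three ideas close to ours are known. Brain et al. [5] eliminate quantifiers from floating-point literals in a similar way. As we recall it, their correctness statement quantifies existentially over models, so Corollary 3(1) should be seen as its bit-vector counterpart. In local search, Niemetz, Preiner and Biere [6] found that propagating only inverse values down a term is incomplete, which is the same obstacle for concrete values. Finally, Corollary 3(3) uses the familiar notion of an unconstrained term, one that can take every value; see Jonáš and Strejček [7].

## 2 Preliminaries

We work in the SMT-LIB theory of fixed-size bit-vectors, with the operators of [1]: bitwise negation ∼, arithmetic negation −, &, |, +, ·, division, remainder, shifts, concatenation and extraction. The symbol ⋈ stands for ≈, ≉, or a signed or unsigned inequality. We write FV(e) for the free variables of e. A literal e[x] ⋈ t is *linear in x* if x occurs in it exactly once, inside e and below operators only.

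A *choice term* εy. φ[y] denotes a value that satisfies its body φ if there is one, and any value otherwise. We call such values *admissible*. An expression is *ε-valid* if ∃y. φ[y] is valid for each choice term εy. φ[y] in it. The solver of [1] replaces each choice term by a fresh variable and asserts the body, so every admissible value can occur.

One may instead fix a *choice operator*, a rule that picks an admissible value for each choice term in each interpretation. We say that it *respects substitution* if the two usual laws of evaluation hold:

- The value of a term depends only on the values of its free variables.
- The value of e{z ↦ e′} is the value of e when z is given the value of e′.

Any rule that picks a fixed element from each nonempty set has these properties.

An *invertibility condition* for y in a literal ℓ[y] is a quantifier-free formula without y that is equivalent to ∃y. ℓ[y]. Let d[y] be y itself, or one operator applied to y and possibly to a second operand without y. As in [1], a function getIC is assumed to return an invertibility condition for d[y] ⋈ t. It does so by inserting t and the second operand into a fixed formula that has no choice terms and no other variables. Which formula it uses will not matter.

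## 3 Symbolic Solutions for Linear Bit-Vector Constraints

This section determines which values the term built by solve can take. Write a linear literal as

ℓ[x] = ( d₁[d₂[… dₖ[x] …]] ⋈ t ),

where each dᵢ is a single operator application. Figure 1 gives the procedure of [1, Fig. 1] with its recursion written as a loop.

```
solve(x, ℓ):
  Let ⋈₀ be ⋈ and t₀ be t.
  For i = 1, …, k:
    If ⋈ᵢ₋₁ is ≈ or ≉, and the operator of dᵢ is ∼, − or +:   (inverse step)
        let ⋈ᵢ be ⋈ᵢ₋₁ and tᵢ = dᵢ⁻¹[tᵢ₋₁].
    Otherwise:                                                (choice step)
        let φᵢ = getIC(y, dᵢ[y] ⋈ᵢ₋₁ tᵢ₋₁),
        let ⋈ᵢ be ≈ and tᵢ = εy. (φᵢ ⇒ dᵢ[y] ⋈ᵢ₋₁ tᵢ₋₁).
  If ⋈ₖ is not ≈, increase k and make a choice step with dₖ[y] = y.
  Return tₖ.
```

**Fig. 1.** The procedure solve. The term dᵢ⁻¹[z] is ∼z, −z or z − s, where s is the second operand. Multiplication by an odd constant may also be treated as an inverse step; nothing below changes.

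Fix an interpretation I, including the values of any choice terms already present in ℓ. A *run* over I gives values to t₁, …, tₖ in this order. It takes the computed value at an inverse step and any admissible value at a choice step. Every way of interpreting the new choice terms yields a run. Hence a statement about all runs holds under every reading of ε.

In I, each dᵢ denotes a function fᵢ : Dᵢ → Dᵢ₋₁, where Dᵢ is the set of all bit-vectors of the appropriate width. Put

S₀ = { v ∈ D₀ : v ⋈ t holds in I },  Sᵢ = fᵢ⁻¹(Sᵢ₋₁).

Thus Sᵢ consists of the values of the argument of dᵢ that make the literal true, and Sₖ is the set of solutions of ℓ. We call ℓ *solvable* in I if Sₖ ≠ ∅, and *constant* in I if Sₖ is ∅ or Dₖ.

In the example from the introduction, S₁ = {2, 3}, while x | 1 takes only the values 1 and 3. The first choice can therefore commit to a value that the next operator cannot produce. The following definition excludes this.

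**Definition 1.** *(Tight Literal)* The literal ℓ is *tight* in I if Sᵢ₋₁ ⊆ fᵢ(Dᵢ) for every step i after the first choice step. If there is no choice step, ℓ is tight.

**Theorem 2.** *Let ℓ[x] be ε-valid and linear in x, and let r = solve(x, ℓ). Then r is ε-valid and FV(r) ⊆ FV(ℓ) ∖ {x}. For every interpretation I, the set of values of r in the runs over I is Sₖ if ℓ is solvable and tight in I, and is Dₖ otherwise.*

*Proof.* The free variables of tᵢ come from tᵢ₋₁ and the second operand of dᵢ. The only new choice term is tᵢ itself, at a choice step. Its body is always satisfiable, since φᵢ does not contain y and implies that the conclusion has a solution. This gives the first two claims.

Let Rᵢ be the set of all v ∈ Dᵢ such that v ⋈ᵢ tᵢ holds in some run. Then R₀ = S₀, and Rₖ is the set of values of r. Say that step i *fails* if it is a choice step and φᵢ is false in some run. At an inverse step fᵢ is a bijection. At a choice step, tᵢ ranges over all solutions of dᵢ[y] ⋈ᵢ₋₁ tᵢ₋₁ if φᵢ is true, and over Dᵢ if it is false. Therefore

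Rᵢ = Dᵢ if step i fails, and Rᵢ = fᵢ⁻¹(Rᵢ₋₁) otherwise.

Since fᵢ⁻¹(Dᵢ₋₁) = Dᵢ, we get Rₖ = Dₖ if some step fails and Rₖ = Sₖ if none does.

Suppose that no step before i fails, so that Rᵢ₋₁ = Sᵢ₋₁.

- If i is the first choice step, then tᵢ₋₁ has the same value in all runs. So step i fails exactly when Sᵢ = ∅.
- If i comes after the first choice step, then ⋈ᵢ₋₁ is ≈ and tᵢ₋₁ ranges over Sᵢ₋₁. So step i fails exactly when Sᵢ₋₁ ⊈ fᵢ(Dᵢ). At an inverse step, neither happens.

Hence no step fails if ℓ is solvable and tight. Conversely, if no step fails, then ℓ is tight and Sₖ = Rₖ is nonempty. ∎

Intuitively, solve computes exact preimages until an invertibility condition can be false. From that point on, it retains no information about the literal.

**Corollary 3.** *Let ℓ and r be as in Theorem 2, and let I be an interpretation.*

1. *Formula (★) holds in some run over I.*
2. *Formula (★) holds in all runs over I if and only if ℓ is tight or constant in I.*
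3. *Formula (★) is valid if every operator after the first choice step is ∼, −, +, an extraction, or a multiplication by an odd constant.*

*Proof.* If Sₖ = ∅, both sides of (★) are false in every run. Otherwise (★) says that the value of r lies in Sₖ, and Parts 1 and 2 follow from Theorem 2. The operators in Part 3 are surjective, so ℓ is tight in every interpretation. ∎

Part 3 covers every literal with at most one operator above x. It also covers the nested example s₁ · (s₂ + x) ≈ t of [1].

The gap in the original proof is in its last paragraph. There, for an outer operator d, an inner term e′ and a chosen value t′, the formula ∃x. e′[x] ≈ t′ is inferred from d[t′] ⋈ t and ∃x. d[e′[x]] ⋈ t. This does not follow for d[y] = y & 2, e′[x] = x | 1 and t′ = t = 2, with ⋈ being ≈.

One might hope to save the statement by fixing a choice operator that avoids the bad runs. The next theorem shows that it would have to violate the laws of substitution.

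**Theorem 4.** *Let x, u, p, s, t be variables of width 3, and let ℓ[x] be the literal*

((x & 1) · u + p) & s ≈ t.

*For every choice operator that respects substitution, (★) is false in some interpretation.*

*Proof.* The first step produces t₁ = εy. (φ₁ ⇒ y & s ≈ t), whose value depends only on s and t. The term r arises from solve(x, (x & 1) · u + p ≈ z) by substituting t₁ for z. So the value of r is determined by the values of u, p and t₁.

Each of the 12 edges of the cube {0,1}³ is the solution set of y & s ≈ t for some values of s and t. For these values, t₁ denotes an endpoint of the edge. There are only 8 vertices, so two distinct edges {a, b} and {a, c} give t₁ the same value a.

Set p = b and u = c − b. Then (x & 1) · u + p equals b for even x and c for odd x. With the first edge, the solutions of ℓ are exactly the even values. With the second, they are exactly the odd values. But r has the same value in both interpretations, so in one of them it is not a solution. ∎

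## 4 Counterexample-Guided Instantiation for Linear Literals

We now apply Section 3 to a formula ∀x. ¬ℓ[x], where ℓ is linear in x and has no choice terms. On this input, the instantiation procedure of [1, Sect. 4] in its *keep* configuration starts with Γ = ∅ and repeats the following steps.

1. If Γ is unsatisfiable, answer "unsat".
2. If Γ ∪ {ℓ[x]} is unsatisfiable, answer "sat".
3. Add the instance ¬ℓ[r] to Γ, where r = solve(x, ℓ). Replace its choice terms by fresh variables and assert their bodies.

The values of the fresh variables that satisfy the asserted bodies correspond exactly to the runs.

**Theorem 5.** *Let ℓ be linear in x and free of choice terms. If in every interpretation ℓ is tight or constant, then this loop stops with the correct answer after adding at most one instance. Otherwise it never stops.*

*Proof.* Since runs exist, every model of ∀x. ¬ℓ[x] extends to a model of Γ, so "unsat" is correct. If Γ ∪ {ℓ[x]} is unsatisfiable, every model of Γ satisfies ∀x. ¬ℓ[x], because x is not free in Γ. So "sat" is correct.

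A model of the instance together with ℓ[x] consists of an interpretation, a solution of ℓ, and a run in which ℓ[r] is false. By Corollary 3(2), there is no such model in the first case, so the loop stops by its second iteration. In the second case there is one. It satisfies any number of copies of the instance if we give corresponding fresh variables equal values. Hence neither test ever succeeds. ∎

Section 4.1 of [1] claims termination after one instance for all *unit linear invertible* formulas, that is, universally quantified linear literals that have an invertibility condition. The formula ∀x. (x | 1) & 2 ≉ 2 is of this kind, with condition ⊤, yet the loop does not stop on it. The claim is correct for the literals of Corollary 3(3), which include all those tabulated in [1]. The implementation described in [1] switches to concrete model values when an instance repeats, and so avoids the infinite loop.

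### 4.1 The Cost of a Repair

All three original claims hold for every ε-valid linear literal if r is replaced by

εy. ( (⋁_c ℓ[c]) ⇒ ℓ[y] ),

where c ranges over all constants of the width of x. Indeed, the antecedent does not contain y and is equivalent to ∃x. ℓ[x]. The body is therefore always satisfiable, and it forces a solution whenever one exists. This is the construction of [1, Lemma 2] with a brute-force invertibility condition, and its size is exponential in the width.

An efficient repair would give a polynomial-time reduction of ∀x. ¬ℓ[x] to a quantifier-free formula, namely its single instance. We show that this is unlikely. The proof uses the standard device of packing the coefficients of a polynomial into one integer, known as Kronecker substitution.

**Theorem 6.** *Let bit-widths be written in unary. Unless NP = coNP, no polynomial-time algorithm maps every choice-free literal ℓ[x] linear in x to a quantifier-free, choice-free formula that is equisatisfiable with ∀x. ¬ℓ[x].*

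*Proof.* We use the NP-completeness of Subset Sum [8]: given positive integers a₀, …, aₙ₋₁ and b in binary, decide whether some subfamily of the aⱼ has sum b. Let w be least such that B = 2ʷ exceeds b + ∑ⱼ aⱼ. Let x have width nw, and define constants of that width by

m = ∑ᵢ Bⁱ and c = ∑ⱼ aⱼ Bⁿ⁻¹⁻ʲ,

where i and j range from 0 to n − 1. Let ℓ[x] be the linear literal

((x & m) · c)[nw − 1 : (n − 1)w] ≈ b.

The term x & m ranges over the numbers ∑ᵢ ξᵢ Bⁱ with all ξᵢ ∈ {0, 1}. Over the integers, its product with c is ∑ᵢ ∑ⱼ ξᵢ aⱼ Bⁿ⁻¹⁺ⁱ⁻ʲ. Each aⱼ contributes at most once to each power of B, so all coefficients are below B and no carries occur. The extraction reads the coefficient of Bⁿ⁻¹, which is ∑ᵢ ξᵢ aᵢ and is unaffected by reduction modulo Bⁿ.

Thus ∀x. ¬ℓ[x] is satisfiable exactly when the Subset Sum instance has no solution. With unary widths, quantifier-free satisfiability is in NP, since one can guess the variables and evaluate. The assumed algorithm would put the complement of Subset Sum in NP, giving NP = coNP. ∎

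## 5 Conclusion

The equivalence in Theorem 3 of [1] is false as stated, and we have proved an exact replacement from one recurrence on sets. For every ε-valid linear literal, the term returned by solve is ε-valid, omits x, and has every solution among its possible values. It satisfies the equivalence under all choices exactly when, in each interpretation, the literal is tight or constant. Theorem 6 limits what a general repair can achieve. It remains of interest to find further sets of operators for which whole nested literals have small invertibility conditions.
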